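# A series–parallel calculus for training deep networks with proportionally many outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact theories of neural network training usually keep at least one dimension small, so that a gradient step changes each weight matrix by an essentially low-rank term. This fails for autoencoders and other models with many outputs. We determine the dynamics of gradient descent on deep nonlinear networks when the input dimension, all hidden widths, the number of outputs and the sample size grow proportionally. For any fixed number of steps, we prove that the train and population losses, the weight spectra and the distributions of pre-activations converge. The limits are given by a finite recursion involving only finite-dimensional Gaussian integrals. The recursion comes from a limit theorem for arbitrary compositions of matrix products and entrywise nonlinearities. It shows that Gaussian equivalence can fail on the training set after a single step, while it stays exact on fresh data. As a result, no fixed number of steps beats the best linear predictor, even when the sample determines a much better nonlinear one.

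## 1 Introduction

High-dimensional limits of gradient descent are well understood when a few vectors describe each update. This happens for infinitely wide networks trained on finitely many samples (Yang and Hu, 2021; Bordelon and Pehlevan, 2022) and for networks of fixed width (Celentano et al., 2021). It also happens for one step on a proportionally wide network with a scalar output (Ba et al., 2022; Moniri et al., 2024). In the wide cases, training adds outliers to the spectrum of a weight matrix and leaves the bulk in place.

Networks with many outputs behave differently. Lauditi et al. (2026) observe that training on ImageNet or on next-token prediction deforms the bulk itself. They propose a model in which the number of outputs is proportional to the other dimensions, analyze one step of a *linear* network, and leave the later dynamics open. The same obstacle arises for nonlinear autoencoders. Existing exact analyses assume a bounded hidden layer, a very wide one, or unlimited data. This leaves the following question: *What does gradient descent do to a nonlinear network when all of its dimensions, and the sample size, are comparable?*

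The difficulty is that training alternates two operations on dependent matrices of full rank. Free probability describes matrix products, but it forgets the basis on which an activation function depends. Gaussian equivalence describes an entrywise function of a matrix with Gaussian entries, but training destroys that Gaussianity.

We treat both operations in one space. Every matrix is expanded in diagrams with two roots. A matrix product joins diagrams in series, and an entrywise product joins them in parallel. Each operation obeys its own Wick rule at leading order, and the two rules together give a closed recursion.

**Our contributions.**

1. We prove a limit theorem for all finite compositions of matrix products and centered entrywise functions of Gaussian matrices (Theorem 3.1). The functions need not be polynomial or globally Lipschitz.
2. We obtain the limiting training dynamics for every depth, step size and fixed number of steps (Theorem 4.1). To our knowledge, these are the first exact dynamics for nonlinear networks in this regime.
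3. We compute the first step of an autoencoder explicitly. For every nonlinear odd activation, a small step makes the training pre-activations non-Gaussian (Proposition 4.2).
4. We show that the trained network acts on fresh data as a noisy linear map (Theorem 4.3). This separates finitely many gradient steps from empirical risk minimization (Proposition 4.4).

## 2 Problem statement

We consider a network of depth $L\ge2$ with input dimension $N_0$, hidden widths $N_1,\dots,N_{L-1}$ and $N_L$ outputs. It is trained on $N$ samples, and
$$N\to\infty,\qquad N_\ell/N\to\alpha_\ell\in(0,\infty)\quad(0\le\ell\le L).$$
The columns of $X\in\mathbb R^{N_0\times N}$ and $Y\in\mathbb R^{N_L\times N}$ are the inputs and targets, divided by $\sqrt N$. Functions act entrywise in the matching normalization:
$$\phi[A_1,\dots,A_k]_{ij}=N^{-1/2}\,\phi\big(\sqrt N(A_1)_{ij},\dots,\sqrt N(A_k)_{ij}\big).$$
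We call $\phi$ *pseudo-Lipschitz* if $|\phi(z)-\phi(z')|\le C(1+|z|+|z'|)^m|z-z'|$ for some $C,m$.

**Model.** The forward pass and the train loss are
$$X^0=XP,\qquad H^\ell=W^\ell X^{\ell-1},\qquad X^\ell=\sigma[H^\ell]P,\qquad \widehat{\mathcal L}=\frac{\|H^L-Y\|_F^2}{2N_L}.\tag{1}$$
The activation $\sigma$ has a pseudo-Lipschitz derivative. We allow two cases.

- *Plain network:* $P=I$ and $\sigma$ is odd, for example tanh or erf.
- *Centered network:* $P=I-\mathbf 1\mathbf 1^\top/N$ subtracts the batch mean, and $\sigma$ is arbitrary, for example GELU or softplus.

We train all layers by gradient descent from independent Gaussian entries:
$$W^\ell_{t+1}=W^\ell_t-\eta_\ell N_L\nabla_{W^\ell}\widehat{\mathcal L},\qquad (W_0^\ell)_{ij}\sim\mathcal N(0,\rho_\ell^2/N_{\ell-1}).\tag{2}$$
The constants $\eta_\ell,\rho_\ell$ are arbitrary.

**Data.** Each pair $(x,y)$ comes from a random *generator* whose dimensions are all proportional to $N$. It starts from finitely many independent standard Gaussian vectors and applies finitely many operations of three kinds:

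- multiplication by a matrix with i.i.d. $\mathcal N(0,1/N)$ entries, shared by all samples, that maps one coordinate set to a different one;
- a linear combination, with deterministic convergent coefficients, of vectors on the same coordinate set;
- a coordinatewise pseudo-Lipschitz function of such vectors, minus its expectation over all randomness.

This covers deep random teachers, inputs on a random nonlinear manifold, label noise, denoising, and autoencoding ($y=x$).

The population loss $\mathcal L(t)$ is the expectation of the loss (1) on a fresh batch, given the weights at step $t$ and the generator. For a plain network $f$ it equals $\mathbb E\|f(x)-y\|^2/(2N_L)$.

## 3 A limit calculus for matrix programs (Appendix B)

**General framework.** Fix finitely many *sorts*. A sort $s$ is an index set of size $N_s$, with $N_s/N\to\alpha_s\in(0,\infty)$. Different sorts are disjoint. A matrix has *type* $(r,s)$ if its rows have sort $r$ and its columns have sort $s$.

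A *matrix program* starts from finitely many independent *base matrices*. Each has i.i.d. $\mathcal N(0,1/N)$ entries and a type $(r,s)$ with $r\ne s$. The identities $I_s$ and the centering projections $\Pi_s=I_s-\mathbf 1\mathbf 1^\top/N_s$ are also available. The program applies finitely many of the following operations:

1. transposition, and linear combination with deterministic convergent coefficients;
2. the matrix product;
3. $\phi^\circ[A_1,\dots,A_k]=\phi[A_1,\dots,A_k]-\mathbb E\,\phi[A_1,\dots,A_k]$, for pseudo-Lipschitz $\phi$ and matrices of one type $(r,s)$ with $r\neq s$.

**Symbols.** We attach to each program matrix $A$ a deterministic *symbol* $\mathsf A$, built from letters. A *letter* $e$ has a type $(r,s)$ with $r\ne s$, and a transpose $e^\top$ of type $(s,r)$. Letters have covariances $\kappa(e,e')=\kappa(e^\top,e'^\top)$, which vanish between different types. Each base matrix contributes one *base letter* and its transpose. Base letters are orthonormal for $\kappa$.

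A *word* is a string $e_1\otimes\cdots\otimes e_k$ in which $e_i$ has type $(s_{i-1},s_i)$. Its type is $(s_0,s_k)$. Each sort has an empty word $1_s$. A symbol is a finite linear combination of words of one type. Words of different lengths or types are orthogonal, and
$$\langle e_1\otimes\cdots\otimes e_k,\;e'_1\otimes\cdots\otimes e'_k\rangle=\prod_{i=0}^k\alpha_{s_i}\prod_{i=1}^k\kappa(e_i,e_i').\tag{3}$$
Symbols at distance zero are identified.

The symbol of a base matrix is its letter, and both $I_s$ and $\Pi_s$ have symbol $1_s$. Linear combinations use the limiting coefficients. Transposition reverses a word and transposes its letters.

**Product rule.** The symbol of $AB$ is $\mathsf A\star\mathsf B$. The product $\star$ is bilinear, empty words are its units, and
$$(u\otimes e)\star(e'\otimes v)=u\otimes e\otimes e'\otimes v+\alpha_s\,\kappa(e^\top,e')\;u\star v,\tag{4}$$
where $s$ is the sort at which $e$ and $e'$ meet.

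**Entrywise rule.** Each symbol $\mathsf A$ of type $(r,s)$, $r\ne s$, has a random *entry variable* $\widehat{\mathsf A}$, linear in $\mathsf A$. Call a word *Gaussian* if it is a base letter or has length at least two. The entry variables of Gaussian words are jointly centered Gaussian, with covariance $\langle\cdot,\cdot\rangle/(\alpha_r\alpha_s)$. The variable of any other letter is a function of finitely many of these, fixed when the letter is created.

To apply $\phi$, write $\phi(\widehat{\mathsf A}_1,\dots,\widehat{\mathsf A}_k)=F(\widehat w_1,\dots,\widehat w_m)$ with Gaussian words $w_i$. Let $c_0+\sum_ic_i\widehat w_i$ be its best affine approximation in $L^2$. Create one new letter $e$ and set
$$\phi^\circ(\mathsf A_1,\dots,\mathsf A_k)=\sum_ic_iw_i+e,\qquad \widehat e=F-c_0-\sum_ic_i\widehat w_i,\qquad \kappa(e,e')=\mathbb E\,\widehat e\,\widehat{e'}\tag{5}$$
for every letter $e'$ of the same type. The variable of $e^\top$ is the same function of the transposed words.

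**Theorem 3.1 (Limit of a matrix program).** *In every matrix program, the following hold as $N\to\infty$.*

*(a) For $A,B$ of the same type, $\frac1N\operatorname{Tr}(AB^\top)\to\langle\mathsf A,\mathsf B\rangle$ in $L^1$.*

*(b) For $A$ of type $(r,s)$, the empirical spectral distribution of $AA^\top$ converges weakly in probability. The limit is compactly supported, with moments $\alpha_r^{-1}\langle(\mathsf A\star\mathsf A^\top)^{\star k},1_r\rangle$.*

*(c) For $A_1,\dots,A_k$ of type $(r,s)$, $r\neq s$, and pseudo-Lipschitz $\phi$,*
$$\frac1{N_rN_s}\sum_{i,j}\phi\big(\sqrt N(A_1)_{ij},\dots,\sqrt N(A_k)_{ij}\big)\to\mathbb E\,\phi(\widehat{\mathsf A}_1,\dots,\widehat{\mathsf A}_k)\quad\text{in }L^1.$$

Inside products, a new letter behaves like a Gaussian matrix, since (4) sees only its covariances. Inside entrywise functions it keeps its full dependence on earlier words. The contraction in (4) can shorten a word to a single letter, and this is how non-Gaussian entries return after a product.

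**Proof sketch.** To each graph with two roots we attach a matrix, by summing Wick monomials over injective labelings. Counting vertices shows that, in a matrix product, the leading terms are those in which two identical end segments cancel. This gives (4). The entry of a graph with connected interior is asymptotically Gaussian, and parallel composition gives Wick products of these Gaussians. A parallel composition has no cut vertex, so the nonlinear part of any entrywise function is a single letter. This gives (5). A truncation argument bounds all Schatten norms independently of $N$, which lets us pass from polynomials to pseudo-Lipschitz functions. ∎

## 4 Limiting solutions for network training (Appendix C)

### 4.1 Training dynamics

Give the training samples, each hidden layer and each coordinate set of the generator a sort of its own. The generator then defines symbols $\mathsf X^0_t=\mathsf X$ and $\mathsf Y$. Let $\mathsf W_0^\ell$ be a new base letter times $\rho_\ell/\sqrt{\alpha_{\ell-1}}$, and put $\psi(h,u)=\sigma'(h)u$. Define
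$$\begin{aligned}
&\mathsf H_t^\ell=\mathsf W_t^\ell\star\mathsf X_t^{\ell-1},&&\mathsf X_t^\ell=\sigma^\circ(\mathsf H_t^\ell),\\
&\mathsf D_t^L=\mathsf H_t^L-\mathsf Y,&&\mathsf D_t^\ell=\psi^\circ\big(\mathsf H_t^\ell,\;(\mathsf W_t^{\ell+1})^\top\star\mathsf D_t^{\ell+1}\big),\\
&\mathsf W_{t+1}^\ell=\mathsf W_t^\ell-\eta_\ell\,\mathsf D_t^\ell\star(\mathsf X_t^{\ell-1})^\top.
\end{aligned}\tag{6}$$
Primes denote the generator and the forward pass run on a further sort of $N$ test samples.

**Theorem 4.1 (Training dynamics).** *For plain and for centered networks, and for every fixed $t$,*
$$\widehat{\mathcal L}(t)\to\frac{\|\mathsf H_t^L-\mathsf Y\|^2}{2\alpha_L},\qquad \mathcal L(t)\to\frac{\|\mathsf H_t'^{L}-\mathsf Y'\|^2}{2\alpha_L}\qquad\text{in }L^1.$$
*All weights, updates, pre-activations and features satisfy Theorem 3.1(a)–(c), jointly over layers and steps, with the symbols (6).*

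### 4.2 The first step of an autoencoder

Take a plain network with $L=2$, $N_0=N_1=N_2=N$, $\rho_\ell=1$, $\eta_1=\eta$ and $y=x\sim\mathcal N(0,I)$. For $z\sim\mathcal N(0,1)$, set
$$b=\mathbb E\sigma'(z),\quad m=\mathbb E\sigma(z)^2,\quad c=\mathbb E[z\sigma(z)\sigma'(z)],\quad \delta=\mathbb E\big[\sigma'(z)^2(\sigma(z)^2+m+1)\big].$$

**Proposition 4.2 (Failure of Gaussian equivalence on the training set).**

*(a) The first update satisfies $\frac1N\|W_1^1-W_0^1\|_F^2\to\eta^2(\delta+c^2+b^4+b^2)$. If $\eta\ne0$ and $\sigma\not\equiv0$, a positive fraction of its singular values is of order one.*

*(b) The empirical law of the hidden pre-activations after one step converges to the law of*
$$z_1=(1-\eta c)z-\eta\,\sigma'(z)\big(\sigma(z)+g_1\big)-\eta g_2,\qquad \begin{pmatrix}g_1\\g_2\end{pmatrix}\sim\mathcal N\!\left(0,\begin{pmatrix}m+1&b^3+b\\ b^3+b&\delta+b^4+b^2\end{pmatrix}\right),$$
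*where $(g_1,g_2)$ is independent of $z$.*

*(c) Let $v=\mathbb Ez_1^2$. As $\eta\to0$,*
$$\mathbb E\sigma(z_1)^2-\mathbb E\sigma(\sqrt v\,z)^2=-2\eta\Big(\mathbb E[\sigma(z)^2\sigma'(z)^2]-c^2\Big)+O(\eta^2).$$
*The bracket is strictly positive unless $\sigma$ is linear.*

The first term in (c) is the limiting mean eigenvalue of the feature kernel. The second is what a Gaussian model with the correct variance predicts. Such a model therefore already misses the first spectral moment.

### 4.3 Population loss

Fix $t$. For a hidden layer $k$, let $v_k=\|\mathsf H_t'^{k}\|^2/\alpha_k$ be the limiting variance of its test pre-activations. Set
$$b_k=\mathbb E\sigma'(\sqrt{v_k}z),\qquad\gamma_k=\operatorname{Var}\sigma(\sqrt{v_k}z)-b_k^2v_k\ge0.$$
For $0\le k<L$, let $B_k=b_{k+1}\cdots b_{L-1}\,W_t^L\cdots W_t^{k+1}$.

**Theorem 4.3 (Gaussian equivalence on fresh data).** *The hidden test pre-activations are asymptotically Gaussian, and*
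$$\mathcal L(t)=\frac1{2N_L}\Big(\mathbb E_{x,y}\|B_0x-y\|^2+\sum_{k=1}^{L-1}\gamma_k\|B_k\|_F^2\Big)+o(1)\quad\text{in }L^1.$$
*Hence, up to $o(1)$, the loss is at least that of the best linear map of rank at most $\min_\ell N_\ell$. For an autoencoder, it is at least the PCA loss.*

The next result shows that a lack of data does not explain this bound. Let $x\sim\mathcal N(0,I_d)$ and $y=V_2\tanh(V_1x)$, where $V_1,V_2\in\mathbb R^{d\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries. Let $\gamma_*=\mathbb E\tanh^2z-(\mathbb E\tanh'z)^2>0$.

**Proposition 4.4 (Separation).** *Let $N/d\to\lambda$. For every $\lambda$, every network of Section 2 and every fixed $t$, the limit of $\mathcal L(t)$ is at least $\gamma_*/2$.*

*In contrast, fix $\varepsilon>0$ and let $\lambda$ be large enough. With probability tending to one, every minimizer of the train loss over $\{x\mapsto A\tanh(Wx):A,W\in\mathbb R^{d\times d},\ \|A\|_{\rm op},\|W\|_{\rm op}\le3\}$ has population loss at most $\varepsilon$.*

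## 5 Discussion, limitations, and future work

**Train and test behavior.** The update of $H^\ell$ contains $D^\ell(X^{\ell-1})^\top X^{\ell-1}$. The diagonal of this Gram matrix returns to each training sample its own backpropagated signal. With proportionally many outputs, that signal is of order one in each neuron, and in general it is not Gaussian. A test sample receives no such term. This accounts for the difference between Proposition 4.2 and Theorem 4.3.

**Other algorithms.** Momentum, weight decay and a fresh batch of proportional size at each step also give matrix programs. The proof of Theorem 4.3 uses only that the weights come from a program that does not involve the test samples, so it covers them too.

**Limitations and open problems.** The number of steps is fixed as $N\to\infty$. We do not treat gradient flow, and we do not know how many steps are needed to pass the bound of Theorem 4.3. The trained network cannot use ReLU, whose derivative is discontinuous, although the generator can. One-hot labels and the softmax loss are not covered. The limits describe spectral bulks and do not detect finitely many outliers. The recursion is finite, but its number of words can grow quickly with $t$.

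## AI use statement

This paper was written by an AI system. Its proofs have not been checked by a human reader or by numerical experiment.

## Appendix A. Related works

### A.1 Training with many outputs

**Prior work.** Lauditi et al. (2026) treat nonlinear networks at fixed batch size and input dimension, proportional linear networks with boundedly many outputs, and one step of a linear network with proportionally many outputs. For nonlinear autoencoders, Refinetti and Goldt (2022) and Cui and Zdeborová (2023) keep the hidden layer bounded. Nguyen (2021) takes it polynomially larger than the dimension. Shevchenko et al. (2023) take it proportional, but train on the population loss. Golikov et al. (2026) solve gradient flow for tied linear autoencoders in four regimes, each with one dimension ratio tending to zero or infinity.

**Our contribution.** We keep every ratio finite and allow any depth and a nonlinear activation. For a linear network and a linear generator, the iterates are polynomials in Gaussian matrices, and their limit follows from Voiculescu (1991). The new content is the nonlinear case.

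### A.2 Entrywise functions of random matrices

**Prior work.** Gaussian equivalence for random features goes back to Pennington and Worah (2017) and Louart et al. (2018); see also Benigni and Péché (2021), Fan and Wang (2020), and Hu and Lu (2020). The closest result is that of Speicher and Wendel (2024). They show that an entrywise function of several correlated, orthogonally invariant matrices has the spectrum of a linear combination of them plus an independent Gaussian matrix. Bernard and Hruza (2024) show that a class of ensembles defined by the scaling of their cumulants is stable under matrix and entrywise operations.

**Our contribution.** On Gaussian words, a single use of (5) is the familiar equivalence. Theorem 3.1 also handles arguments that contain earlier nonlinear terms. These are neither orthogonally invariant nor entrywise Gaussian, and the letters they create are correlated. Training needs this case as soon as one step has been taken.

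### A.3 Programs and diagrams

**Prior work.** The format of a program with a limit theorem is due to Yang (2020), whose programs manipulate finitely many vectors. Our $Z_\Gamma$ are Gaussian graph matrices (Ahn et al., 2016). Lemma B.3 is the two-root version of an argument of Jones and Pesenti (2024). Yarotsky et al. (2026) and Golikov et al. (2026) expand training in diagrams with one vertex type per large dimension and find the dominant Wick contractions by counting vertices; Lemma B.2 uses this kind of count. Rule (4) and the bound (10) are standard in free probability (Biane and Speicher, 1998). Bounding the norm of a nonlinear matrix by concentration and a net follows Louart et al. (2018).

**Our contribution.** We show that the free and the Gaussian Wick structures live on the same space of diagrams, and that this closes the recursion. Lemma B.1 supplies the bounds needed for backpropagation, where $\sigma'(h)u$ is not globally Lipschitz.

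## Appendix B. Proof of the limit theorem (Theorem 3.1)

Constants depend on the program and on the dimension ratios, but not on $N$. For $p\ge2$, define
$$\|A\|_p^p=\frac1N\mathbb E\operatorname{Tr}(A^\top A)^{p/2},\qquad [A]_p^p=\frac1{N^2}\sum_{i,j}\mathbb E|\sqrt NA_{ij}|^p.$$
Then $[A]_2=\|A\|_2$, and Hölder's inequality gives $\|AB\|_p\le\|A\|_{2p}\|B\|_{2p}$. By Cauchy–Schwarz,
$$\|A\|_p^p\le\|A\|_2\|A\|_{2p-2}^{p-1},\qquad [A]_p^p\le[A]_2[A]_{2p-2}^{p-1}.\tag{7}$$

### B.1 A priori bounds

Let $\xi$ be the vector of all base entries. A matrix function of $\xi$ is *equivariant* if permuting the indices within each sort, in all base matrices, permutes its rows and columns in the same way. If its type is $(r,s)$ with $r\ne s$, all its entries then have the same law, so its mean is a multiple of $\mathbf 1\mathbf 1^\top$. By induction, all program matrices are equivariant.

Call a quantity *negligible* if it is $O(M^{-k})$ for every $k$, uniformly in $N$. Call $A$ *tame* if there are a constant $K$ and equivariant functions $A^{(M)}$ of $\xi$, for $M=2,3,\dots$, such that:

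- $A^{(M)}$ is $M^K$-Lipschitz from the Euclidean norm to the Frobenius norm;
- $\|A^{(M)}\|_{\rm op}\le M^K$ everywhere;
- $\|A-A^{(M)}\|_2$ is negligible.

**Lemma B.1.** *Every program matrix $A$ is tame and satisfies $\sup_N\|A\|_p<\infty$ for all $p$. If its two sorts differ, then also $\sup_N[A]_p<\infty$.*

*Proof.* *Moments.* Let $A$ be tame. The difference $A^{(M+1)}-A^{(M)}$ is negligible in $\|\cdot\|_2$ and $O(M^K)$ in $\|\cdot\|_{2p-2}$. By (7) it is negligible in $\|\cdot\|_p$. Summing over $M$ shows that $\|A\|_p$ is bounded and that $\|A-A^{(M)}\|_p$ is negligible.

If $r\ne s$, then $\mathbb EA^{(M)}=\mu\mathbf 1\mathbf 1^\top$ with $|\mu|\sqrt{N_rN_s}\le M^K$. Also, $\sqrt NA^{(M)}_{ij}$ is an $M^K$-Lipschitz function of the standard Gaussian vector $\sqrt N\xi$. Gaussian concentration gives
$$[A^{(M)}]_p\le C_pM^K.\tag{8}$$
The same summation shows that $[A]_p$ is bounded and that $[A-A^{(M)}]_p$ is negligible.

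*Centered approximants suffice.* Let $F$ be $\Lambda$-Lipschitz with $\mathbb EF=0$. Apply Gaussian concentration to $u^\top Fv$ and take a union bound over $1/4$-nets of the two unit spheres:
$$\mathbb P(\|F\|_{\rm op}>2\tau)\le2\cdot9^{N_r+N_s}e^{-N\tau^2/(2\Lambda^2)}.$$
Hence $\mathbb E\|F\|_{\rm op}^p\le C_p\Lambda^p$. Let $\bar F$ be the Frobenius projection of $F$ onto the convex set $\{\|\cdot\|_{\rm op}\le M\Lambda\}$. It is $\Lambda$-Lipschitz, it is equivariant when $F$ is, and for every $p$
$$\|F-\bar F\|_2^2\le C\,\mathbb E\big[\|F\|_{\rm op}^2;\,\|F\|_{\rm op}>M\Lambda\big]\le C_p\Lambda^2M^{2-p}.$$
So, to prove tameness, we may replace the operator norm condition by $\mathbb EA^{(M)}=0$. In particular, base matrices are tame.

*Closure.* The matrices $I_s,\Pi_s$ are tame, and so are transposes and linear combinations of tame matrices. For a product we take $A^{(M)}B^{(M)}$. It is $2M^{2K}$-Lipschitz, has operator norm at most $M^{2K}$, and
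$$\|AB-A^{(M)}B^{(M)}\|_2\le\|A-A^{(M)}\|_4\|B\|_4+M^K\|B-B^{(M)}\|_2$$
is negligible.

For $\phi^\circ[A_1,\dots,A_k]$, let $\tilde A_m$ be $A_m^{(M)}$ with its entries clipped at $\pm M^{K+1}/\sqrt N$. By (8) and Markov's inequality, $[A_m-\tilde A_m]_4$ is negligible. On the clipped range, the Lipschitz constant of $\phi$ is polynomial in $M$. So $\phi^\circ[\tilde A_1,\dots,\tilde A_k]$ is centered, equivariant and Lipschitz with a constant polynomial in $M$. Centering is a contraction in $L^2$. The pseudo-Lipschitz property and Cauchy–Schwarz therefore give
$$\|\phi^\circ[A_1,\dots,A_k]-\phi^\circ[\tilde A_1,\dots,\tilde A_k]\|_2\le M^{C}\sum_m[A_m-\tilde A_m]_4,$$
which is negligible. ∎

### B.2 Diagrams

We write $:\!g_1\cdots g_k\!:$ for the Wick product of centered jointly Gaussian variables. We use the following standard facts (Janson, 1997, Chapters 2, 3 and 5).

- **(W1)** The expectation of a product of Wick monomials is a sum over perfect matchings of their factors, with no pair inside one monomial. Each matching contributes the product of its covariances.
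- **(W2)** A product of two Wick monomials is a sum over partial matchings between their factors. Each contributes the product of its covariances times the Wick product of the unmatched factors.
- **(W3)** Wick polynomials are dense in $L^2$. On polynomials of bounded degree, all $L^p$ norms with $1\le p<\infty$ are equivalent, with dimension-free constants.

A *diagram* of type $(r,s)$ is a finite multigraph with the following structure. Each vertex has a sort. Each edge is named after a base matrix and joins vertices of that matrix's two sorts, so there are no loops. There are two distinct roots, a left one of sort $r$ and a right one of sort $s$. Every vertex lies on a simple path between the roots. We also allow the trivial diagram $1_s$, a single vertex that serves as both roots. The transpose $\Gamma^\top$ exchanges the roots.

A *labeling* $\varphi$ assigns distinct indices, of the correct sorts, to the vertices. It turns an edge $f$ named $G$ into an entry $g_f^\varphi$ of $\sqrt NG$. Let $n(\Gamma)$ be the number of non-root vertices. Set $Z_{1_s}=I_s$ and
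$$Z_\Gamma(i,j)=N^{-(n(\Gamma)+1)/2}\sum_{\varphi:\ \text{roots}\mapsto(i,j)}:\!\prod_fg_f^\varphi\!:.$$
These matrices are equivariant, and for nontrivial $\Gamma$ of type $(s,s)$ the diagonal vanishes.

An isomorphism of diagrams is a pair of bijections, of vertices and of edges, that preserves all the structure. Let $\iota(\Gamma,\Gamma')$ count isomorphisms. Writing $\alpha_v$ and $N_v$ for the values at the sort of $v$, define
$$\langle\Gamma,\Gamma'\rangle=\iota(\Gamma,\Gamma')\prod_{v\in\Gamma}\alpha_v.$$
Let $\mathcal D$ be the span of the isomorphism classes and $\mathcal H$ its completion. Extend $Z$ linearly to $\mathcal D$.

For nontrivial diagrams, the nonzero terms of (W1) in $\mathbb E\operatorname{Tr}(Z_\Gamma Z_{\Gamma'}^\top)$ correspond to a labeling of $\Gamma$ together with an isomorphism onto $\Gamma'$. Hence
$$\lim_N\|Z_a\|_2=\|a\|\qquad(a\in\mathcal D).\tag{9}$$

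**Series structure.** Let $\Gamma\otimes\Gamma'$ glue the right root of $\Gamma$ to the left root of $\Gamma'$. Call a nontrivial diagram *prime* if it has no cut vertex. The blocks of a diagram form a chain from one root to the other, since every vertex lies on a simple path between the roots. So each diagram factors uniquely into primes, and we call their number its *length*.

An isomorphism acts factor by factor. Thus (3) holds for products of primes, with $\kappa=\langle\cdot,\cdot\rangle/(\alpha_r\alpha_s)$ on type $(r,s)$. In other words, $\mathcal H$ is an orthogonal sum, over sequences of sorts, of tensor products of closed spans of primes. Define
$$\Gamma\star\Gamma'=\sum_{\Gamma=\Gamma_0\otimes\Delta,\ \ \Gamma'=\Delta'\otimes\Gamma_0',\ \ \Delta'\cong\Delta^\top}\frac{\langle\Delta^\top,\Delta'\rangle}{\alpha_c}\;\Gamma_0\otimes\Gamma_0',$$
where trivial factors are allowed and $c$ is the left root of $\Delta$. This is rule (4) with primes as letters.

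Let $\mathcal H_k$ be the closed span of diagrams of length at most $k$. Then
$$\|a\star b\|\le C_k\|a\|\,\|b\|\qquad(a\in\mathcal H_k,\ b\in\mathcal H).\tag{10}$$
To see this, fix the sort sequence of $a$ and the length of $\Delta$; there are finitely many choices. Choose an orthonormal basis $\Delta_i$ of the contracted factor. Write $a=\sum_iu_i\otimes\Delta_i$, and write the contributing part of $b$ as $\sum_i\Delta_i^\top\otimes v_i$. The resulting term is $\alpha_c^{-1}\sum_iu_i\otimes v_i$. By Cauchy–Schwarz, its norm is at most $\alpha_c^{-1/2}\|a\|\|b\|$.

**Parallel structure.** A nontrivial diagram splits uniquely into *strands*. A strand is either an edge between the roots, or a connected component of the non-root vertices together with its incident edges and the roots. Each strand is itself a diagram. A diagram of length at least two has only one strand, since all paths between its roots pass through a common non-root vertex. Hence a diagram with several strands is prime.

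Fix $r\ne s$. Let $(\widehat\beta)$ be a centered Gaussian family with covariance $\kappa$, indexed by the strands of type $(r,s)$. For $\Gamma$ with strands $\beta_1,\dots,\beta_m$, put $\widehat\Gamma=\;:\!\widehat\beta_1\cdots\widehat\beta_m\!:$. An isomorphism of diagrams consists of a bijection between their strands and an isomorphism for each pair. So (W1) gives $\mathbb E\widehat\Gamma\widehat{\Gamma'}=\kappa(\Gamma,\Gamma')$.

Any nonempty finite multiset of strands can be glued at the roots. By (W3), the map $a\mapsto\widehat a$ is therefore an isometry from the type $(r,s)$ part of $\mathcal H$, with inner product $\kappa$, onto the centered $L^2$ functions of the family. We will use two consequences.

- **(P1)** Single edges, and elements of the closed span of diagrams of length at least two, have jointly Gaussian variables.
- **(P2)** If $\widehat a$ is orthogonal to every $\widehat\beta$, then $a$ lies in the closed span of primes.

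### B.3 The two Wick rules

**Lemma B.2 (Products).** *For $a,b\in\mathcal D$ and every $p\geq 2$, we have $\sup_N\|Z_a\|_p<\infty$ and $\|Z_aZ_b-Z_{a\star b}\|_p\to0$.*

*Proof.* It suffices to multiply nontrivial diagrams $\Gamma,\Gamma'$. Put $n_0=n(\Gamma)+n(\Gamma')+1$ and expand $\sqrt N(Z_\Gamma Z_{\Gamma'})(i,j)$ by (W2). The prefactor is $N^{-n_0/2}$.

Group the terms by their *pattern*. A pattern records which vertices of $\Gamma$ share a label with which vertices of $\Gamma'$, and which edges are matched. There are finitely many patterns. Glue the vertices that share a label. The glued graph has roots $v_-$, the left root of $\Gamma$, and $v_+$, the right root of $\Gamma'$. The other two roots form a non-root vertex $o$.

Let $S\ni o$ be the set of glued vertices. Let $U$ be the set of non-root vertices all of whose edges are matched. Both ends of a matched edge are glued, so $U$ and all its neighbors lie in $S$.

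*Size of a pattern.* The glued graph has $n=n_0+1+\delta_{ij}-|S|$ non-root vertices. Summing over the labels of $U$ gives a deterministic factor $(1+O(1/N))\prod_{v\in U}N_v$. Each other non-root vertex meets an unmatched edge. So each remaining Wick monomial is correlated with only boundedly many others, and their sum has $L^2$ norm $O(N^{(n-|U|)/2})$. The pattern thus has $L^2$ norm
$$O\big(N^{(-n_0+n+|U|)/2}\big)=O\big(N^{(1+\delta_{ij}-|S\setminus U|)/2}\big).$$
Let $R$ be the part of $Z_\Gamma Z_{\Gamma'}$ from patterns with $|S\setminus U|\ge2$. Summing over entries gives $\mathbb E\|R\|_F^2=O(1)$. By (W3), all moments of $\|R\|_F$ are bounded, so $\|R\|_p=O(N^{-1/p})$.

*Leading patterns.* The set $S\setminus U$ is not empty. Otherwise $U$ would contain $o$ and be closed under taking neighbors, so it would contain a root. It remains to consider $S\setminus U=\{c\}$. In this case, a path that starts in $U$ and avoids $c$ stays in $U$.

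Suppose $c=o$. Every other vertex of $\Gamma$ is joined to $v_-\notin U$ by a path that avoids $o$. Hence $U=\emptyset$ and $S=\{o\}$. No edge is matched, and the pattern gives $Z_{\Gamma\otimes\Gamma'}$.

Suppose $c\ne o$, so that $o\in U$. Every path in $\Gamma$ from $o$ to $v_-$ then meets $c$. Thus $\Gamma=\Gamma_0\otimes\Delta$ splits at $c$, with $\Gamma_0$ trivial if $c=v_-$. The vertices of $\Delta$ other than $c$ are joined to $o$ avoiding $c$, so they lie in $U$. The vertices of $\Gamma_0$ other than $c$ are joined to $v_-$ avoiding $c$, so they do not. Hence $S$ is the vertex set of $\Delta$, and the matched edges of $\Gamma$ are exactly those of $\Delta$.

The same argument gives $\Gamma'=\Delta'\otimes\Gamma_0'$, and the pattern is an isomorphism $\Delta^\top\to\Delta'$. Conversely, each such isomorphism is a pattern with $S\setminus U=\{c\}$. It contributes
$$(1+O(1/N))\prod_{v\in\Delta,\ v\ne c}\frac{N_v}N\;Z_{\Gamma_0\otimes\Gamma_0'}.$$
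This includes the case $i=j$, which occurs exactly when $\Gamma_0$ and $\Gamma_0'$ are both trivial.

We have shown that $Z_\Gamma Z_{\Gamma'}=Z_{q_N}+R$, where $q_N\to\Gamma\star\Gamma'$ inside a fixed finite-dimensional subspace of $\mathcal D$. Since $\|Z_\Gamma\|_{2p}^2=\|Z_\Gamma Z_{\Gamma^\top}\|_p$, induction over $p=2,4,8,\dots$, starting from (9), bounds all the norms. Both claims follow. ∎

**Lemma B.3 (Entries).** *For $a_1,\dots,a_k\in\mathcal D$ of type $(r,s)$, $r\ne s$, the vector $(\sqrt NZ_{a_m}(i,j))_m$ converges to $(\widehat a_m)_m$ in moments and in distribution.*

*Proof.* Take diagrams $\Gamma_1,\dots,\Gamma_k$, repetitions allowed, with $n$ non-root vertices in total. By (W1), $\mathbb E\prod_m\sqrt NZ_{\Gamma_m}(i,j)$ is $N^{-n/2}$ times a number of configurations. A configuration consists of a labeling of each diagram and a perfect matching of all edges. Matched edges must belong to different diagrams and represent the same entry.

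Every non-root vertex has an edge, so its label is also used by a non-root vertex of another diagram. Configurations that use some such label three or more times have fewer than $n/2$ free labels and contribute $o(1)$.

In the other configurations, each non-root vertex $v$ has a unique twin $v'$ with the same label. The edges at $v$ are matched with the edges at $v'$. So the twin of a non-root neighbor of $v$ is a neighbor of $v'$. By connectivity, the matching maps the strand of $v$ isomorphically onto the strand of $v'$. Edges between the roots can only be matched with one another.

Conversely, each pairing of strands from different diagrams by isomorphisms is realized by $(1+o(1))\prod N_v$ labelings, with one factor per pair of twins. The limit is therefore the sum of $\prod\kappa(\beta,\beta')$ over pairings of strands from different diagrams. By (W1), this equals $\mathbb E\prod_m\widehat\Gamma_m$.

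For strands the limit is Gaussian, so convergence of moments gives convergence in distribution. For general $\Gamma$, write $\widehat\Gamma=Q(\widehat\beta_1,\dots,\widehat\beta_m)$ with $Q$ a polynomial. Convergence of moments shows that $\sqrt NZ_\Gamma(i,j)-Q\big((\sqrt NZ_{\beta_l}(i,j))_l\big)\to0$ in $L^2$. Joint convergence in distribution follows. ∎

### B.4 Proof of Theorem 3.1

For $a\in\mathcal H$, write $A\rightsquigarrow a$ if $\lim_N\|A-Z_q\|_2=\|a-q\|$ for all $q\in\mathcal D$ of the same type. By (9), it is enough that $\limsup_N\|A-Z_{q_m}\|_2\to0$ along one sequence $q_m\to a$. The relation respects linear combinations and transposition.

*Step 1: products.* Let $A\rightsquigarrow a$ and $B\rightsquigarrow b$ be program matrices with $a,b\in\mathcal H_k$. Choose $a_m\to a$ and $b_m\to b$ in $\mathcal D\cap\mathcal H_k$. By Lemma B.2 and (9),
$$\lim_N\|Z_{a_m}\|_8^4=\|(a_m\star a_m^\top)\star(a_m\star a_m^\top)\|.$$
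By (10), this is bounded in $m$. Together with Lemma B.1 and (7), it gives $\limsup_N\|A-Z_{a_m}\|_4\to0$ as $m\to\infty$. The same holds for $B$. Hölder's inequality and Lemma B.2 then give $\limsup_N\|AB-Z_{a_m\star b_m}\|_2\to0$. Since $a_m\star b_m\to a\star b$ by (10), we obtain $AB\rightsquigarrow a\star b$.

*Step 2: entrywise functions.* Let $A_m\rightsquigarrow a_m$, $1\le m\le k$, be program matrices of type $(r,s)$, $r\ne s$. Fix $q\in\mathcal D$ of that type. By equivariance, closeness in $\|\cdot\|_2$ is closeness of each rescaled entry in $L^2$. Lemma B.3 thus gives
$$\big((\sqrt N(A_m)_{ij})_m,\ \sqrt NZ_q(i,j)\big)\to\big((\widehat a_m)_m,\ \widehat q\,\big)\quad\text{in distribution}.$$
All moments are bounded, by Lemmas B.1 and B.3. So expectations of continuous functions of polynomial growth converge.

Let $b\in\mathcal H$ be the element with $\widehat b=\phi(\widehat a_1,\dots,\widehat a_k)-\mathbb E\phi(\widehat a_1,\dots,\widehat a_k)$. Then
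$$\|\phi^\circ[A_1,\dots,A_k]-Z_q\|_2^2\to\alpha_r\alpha_s\,\mathbb E(\widehat b-\widehat q\,)^2=\|b-q\|^2,$$
so $\phi^\circ[A_1,\dots,A_k]\rightsquigarrow b$.

*Step 3: symbols as elements of $\mathcal H$.* We realize each letter in the closed span of primes, in order of creation, and each word as a tensor product. Rules (3) and (4) then hold by the series structure. A base letter is a single edge. By (P1), Gaussian words have the joint law prescribed in Section 3.

The residual $\widehat e$ in (5) is centered, is a function of $\widehat w_1,\dots,\widehat w_m$, and is orthogonal to them. Each $\widehat\beta$ is a linear combination of these plus an independent Gaussian. So $\widehat e$ is orthogonal to every $\widehat\beta$. By (P2), it defines an element $e$ of the closed span of primes, with the covariances stated in (5). Transposition respects strands, so $e^\top$ also has the prescribed variable.

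Thus every symbol lies in some $\mathcal H_k$. A base matrix equals $Z$ of its edge, and $\|\Pi_s-I_s\|_2^2=1/N$. By Steps 1 and 2 and induction over the program, $A\rightsquigarrow\mathsf A$ for every program matrix.

*Step 4: conclusions.* For $q\in\mathcal D$ of type $(r,r)$, the number $\frac1N\operatorname{Tr}Z_q$ is deterministic and tends to $\langle q,1_r\rangle$. Also $\mathbb E|\frac1N\operatorname{Tr}F|\le C\|F\|_2$. Hence $\frac1N\operatorname{Tr}(AB^\top)\to\langle\mathsf A\star\mathsf B^\top,1_r\rangle=\langle\mathsf A,\mathsf B\rangle$ in $L^1$, which is (a).

Applying (a) to powers of $AA^\top$ gives convergence of the spectral moments. By (10), the $k$th limiting moment is at most $C^k$. The method of moments gives (b).

In (c), the expectation converges by Step 2. Put $B=\phi^\circ[A_1,\dots,A_k]$. The deviation of the average from its expectation is $\sqrt N\,\mathbf 1^\top B\mathbf 1/(N_rN_s)$, which is at most $CN^{-1/2}\|B\|_{\rm op}$ in absolute value. Since $\mathbb E\|B\|_{\rm op}\le N^{1/4}\|B\|_4$, Lemma B.1 gives (c). ∎

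## Appendix C. Solutions for network training (Section 4)

### C.1 Training dynamics

*Proof of Theorem 4.1.* The generator applied to a batch is a matrix program. Since $X^{\ell-1}P=X^{\ell-1}$, backpropagation in (1) can be written as
$$D^L=(H^L-Y)P,\qquad D^\ell=\psi\big[H^\ell,(W^{\ell+1})^\top D^{\ell+1}\big]P,\qquad N_L\nabla_{W^\ell}\widehat{\mathcal L}=D^\ell(X^{\ell-1})^\top.$$
Both $\sigma$ and $\psi$ are pseudo-Lipschitz. We check, by induction along the computation, that they may be replaced by $\sigma^\circ$ and $\psi^\circ$.

In a centered network, the subtracted mean is a multiple of $\mathbf 1\mathbf 1^\top$, and multiplication by $P$ removes it.

In a plain network, consider the map that negates $W^\ell$ and $W^{\ell+1}$ for one hidden layer $\ell$. It is a linear isometry that preserves the loss, so it commutes with (2). It also preserves the law of the initialization. It negates $X^\ell$ and $D^\ell$ at every step, so both have mean zero.

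Training is therefore a matrix program, and so is evaluation on a test batch. The symbol of $P$ is an empty word, which gives (6). Theorem 3.1 now applies. Finally, $\mathcal L(t)$ is a conditional expectation of the test-batch loss, so it inherits the $L^1$ convergence. ∎

### C.2 The first step of an autoencoder

*Proof of Proposition 4.2.* All $\alpha_s$ equal one. Let $\mathsf x,\mathsf w,\mathsf a$ be the base letters of $X,W^1_0,W^2_0$. The forward pass gives $\mathsf h=\mathsf w\otimes\mathsf x$, with $\widehat{\mathsf h}=z$, and $\mathsf s=\sigma^\circ(\mathsf h)=b\mathsf h+e_1$. The residual is $\mathsf a\otimes\mathsf s-\mathsf x$. By (4),
$$\mathsf a^\top\star(\mathsf a\otimes\mathsf s-\mathsf x)=\mathsf s+\mathsf g_1,\qquad \mathsf g_1=\mathsf a^\top\otimes(\mathsf a\otimes\mathsf s-\mathsf x).$$
The symbol $\mathsf g_1$ consists of Gaussian words, is orthogonal to $\mathsf h$, and has squared norm $m+1$. So the hidden backward symbol $\mathsf d$ satisfies
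$$\widehat{\mathsf d}=\sigma'(z)\big(\sigma(z)+\widehat{\mathsf g}_1\big),\qquad \mathsf d=c\,\mathsf h+b\,\mathsf g_1+e_2,\qquad\|\mathsf d\|^2=\delta.$$

Only words ending in $\mathsf x$ contract with $\mathsf x^\top$. The gradient is therefore
$$\mathsf d\star\mathsf x^\top=\mathsf d\otimes\mathsf x^\top+c\,\mathsf w+b^2\,\mathsf a^\top\otimes\mathsf a\otimes\mathsf w-b\,\mathsf a^\top.$$
The four terms are orthogonal, which gives the limit in (a). If that limit is positive, the spectral law given by Theorem 3.1(b) has positive mean and is not concentrated at zero. This proves (a).

Multiplying the updated weight by $\mathsf x$ gives the new pre-activation
$$(1-\eta c)\mathsf h-\eta\,\mathsf d-\eta\,\mathsf g_2,\qquad \mathsf g_2=\mathsf d\otimes\mathsf x^\top\otimes\mathsf x+b^2\,\mathsf a^\top\otimes\mathsf a\otimes\mathsf h-b\,\mathsf a^\top\otimes\mathsf x.$$
The symbol $\mathsf g_2$ consists of Gaussian words. By (3), $\langle\mathsf g_2,\mathsf h\rangle=0$, $\langle\mathsf g_2,\mathsf g_1\rangle=b^3+b$ and $\|\mathsf g_2\|^2=\delta+b^4+b^2$. Theorem 3.1(c) gives (b).

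For (c), note that $\mathbb E[z_1-z\mid z]=-\eta\,(cz+\sigma(z)\sigma'(z))$. The derivative of $\sigma^2$ is pseudo-Lipschitz, so Taylor's formula gives
$$\mathbb E\sigma(z_1)^2=m-2\eta\big(c^2+\mathbb E[\sigma(z)^2\sigma'(z)^2]\big)+O(\eta^2).$$
Likewise $v=1-4c\eta+O(\eta^2)$, and hence $\mathbb E\sigma(\sqrt vz)^2=m-4c^2\eta+O(\eta^2)$. Subtracting gives the formula.

By Cauchy–Schwarz, $c^2\le\mathbb E[\sigma(z)^2\sigma'(z)^2]$, with equality only if $\sigma(z)\sigma'(z)=cz$ for all $z$. In that case $\sigma(z)^2=cz^2$, and a continuous odd $\sigma$ with this property is linear. ∎

### C.3 Population loss

*Proof of Theorem 4.3.* Run the training program first, so that no weight symbol involves the test sort. Call a nonempty word *fresh* if the test sort occurs at its right end and nowhere else. Its *origin* is the left sort of its last letter. By (3), fresh words with different origins are orthogonal.

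By (4), left multiplication by a symbol free of the test sort preserves freshness and the last letter. Indeed, contracting that letter would require a letter of the multiplier to involve the test sort.

By induction over the generator, its test symbols consist of fresh words whose origin is a generator sort, and the letters it creates are functions of such words. This applies in particular to $\mathsf X'$ and $\mathsf Y'$.

Now proceed through the hidden layers. Suppose that $\mathsf H'^{k}$ consists of fresh words whose origin is a generator sort or an earlier hidden layer. A word of length one in $\mathsf H'^{k}$ would have origin $k$, so there is none. Thus the entry variable of $\mathsf H'^{k}$ is $\mathcal N(0,v_k)$. Rule (5) and Gaussian integration by parts give
$$\mathsf X'^{k}=b_k\mathsf H'^{k}+e_k,\qquad\kappa(e_k,e_k)=\gamma_k,$$
where $e_k$ has origin $k$. This continues the induction. At the output,
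$$\mathsf H'^{L}-\mathsf Y'=(\mathsf B_0\star\mathsf X'-\mathsf Y')+\sum_{k=1}^{L-1}\mathsf B_k\otimes e_k.\tag{11}$$
The terms have different origins and are therefore orthogonal. The test sort has $\alpha=1$, so $\|\mathsf B_k\otimes e_k\|^2=\gamma_k\|\mathsf B_k\|^2$.

By Theorem 3.1(a), $\frac1N\|B_k\|_F^2\to\|\mathsf B_k\|^2$ and $\frac1N\|B_0X'-Y'\|_F^2\to\|\mathsf B_0\star\mathsf X'-\mathsf Y'\|^2$ in $L^1$. The expectation of $\|B_0X'-Y'\|_F^2$ over the test batch is $\mathbb E_{x,y}\|B_0x-y\|^2$. Together with Theorem 4.1, this proves the formula. The lower bound follows from $\operatorname{rank}B_0\le\min_\ell N_\ell$. ∎

*Proof of Proposition 4.4.* Here $\mathsf X'$ is a base letter, and
$$\mathsf Y'=(\mathbb E\tanh'z)\,\mathsf V_2\otimes\mathsf V_1\otimes\mathsf X'+\mathsf V_2\otimes e_*,\qquad\kappa(e_*,e_*)=\gamma_*.$$
No other word in (11) has the teacher's hidden layer as its origin. Since $\|\mathsf V_2\|^2=\alpha_L$, the limiting loss is at least $\|\mathsf V_2\otimes e_*\|^2/(2\alpha_L)=\gamma_*/2$.

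For the second claim, condition on a teacher with $\|V_1\|_{\rm op},\|V_2\|_{\rm op}\le3$. This event has probability tending to one, and on it the minimal train loss is zero.

For a fixed $f$ in the class, $\Phi_f=(2\widehat{\mathcal L}(f))^{1/2}$ is an $18/\sqrt{Nd}$-Lipschitz function of the standard Gaussian inputs. It satisfies $\mathbb E\Phi_f^2=2\mathcal L(f)$. The Poincaré inequality and Gaussian concentration give, for $\tau>0$,
$$\mathbb P\Big(\Phi_f<\sqrt{2\mathcal L(f)}-\tau-18/\sqrt{Nd}\Big)\le e^{-Nd\tau^2/648}.$$
The pairs $(A,W)$ have a $\tau$-net in operator norm of size at most $(1+6/\tau)^{2d^2}$. If $\lambda>1296\,\tau^{-2}\log(1+6/\tau)$, then with probability tending to one the displayed event occurs for no point of the net.

A minimizer $f$ and its nearest net point $f'$ satisfy $\|f(x)-f'(x)\|\le6\tau\|x\|$. Since $\Phi_f=0$, this gives $\Phi_{f'}\le6\tau+o(1)$. It also gives $\sqrt{2\mathcal L(f)}\le\sqrt{2\mathcal L(f')}+6\tau$. Hence $\sqrt{2\mathcal L(f)}\le13\tau+o(1)$, and it remains to choose $\tau<\sqrt{2\varepsilon}/13$. ∎
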